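# From Horizon to Iterated Logarithm: Optimal Trajectory Coresets for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Krylov coresets summarize a least-squares problem by a number of rows that is nearly linear in the horizon $T$ of gradient descent (GD). We ask how many rows are needed to preserve the loss along the trajectory itself, and we determine the answer including its leading constant. Suppose the initial loss is at most $\rho$ times the optimum. For fixed $\epsilon$ and $\rho$, the smallest weighted subset that preserves the loss within $1\pm\epsilon$ on the convex hull of the iterates has worst-case size

$$(1+o(1))\,\frac{1-\epsilon}{2\epsilon}\cdot\frac{\ln\rho}{\pi^2}\,(\ln\ln T)^2 .$$

For conjugate gradients, which searches the same Krylov space, the same formula holds with $\ln T$ in place of $\ln\ln T$. For affine combinations of GD iterates with coefficient $\ell_1$ norm at most $R$, the optimal size is $\Theta(\rho R^2\epsilon^{-1}(\ln\ln T)^2)$ when $\rho,R\ge2$, $\epsilon\le1/2$, and $T$ is large. We also give an upper bound for all parameter values and a construction with $\widetilde O(\sqrt T)$ passes over the data.

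## 1 Introduction

A coreset replaces the rows of a regression problem by a small weighted subset. For $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, consider the loss and GD iteration

$$F(x)=\tfrac12\|Ax-b\|^2,\qquad x_{t+1}=x_t-\eta A^\top(Ax_t-b).$$

Anonymous (2027) exploited the fact that $x_0,\dots,x_T$ lie in an affine Krylov space of dimension at most $T$. Their strong coreset preserves $F$ on that space with $O(\epsilon^{-2}T\log T)$ rows. They also introduced the *stable family* of affine combinations of iterates with bounded coefficients. From a constant-factor initial point, their weak coreset finds a near-optimal member of this family with $O(\epsilon^{-1}T\log T)$ rows.

Linear dependence on $T$ is necessary for the whole space. If the predictions vary in $T$ independent directions and fewer than $T$ rows are kept, some direction changes $F$ but none of the kept residuals. This argument uses points arbitrarily far from the iterates, and it cannot distinguish between methods that search the same space. We therefore ask: *how many rows does it take to follow an optimizer through its Krylov space, and does the answer depend on the optimizer?*

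The answer is of order $(\ln\ln T)^2$ for GD and $(\ln T)^2$ for conjugate gradients (CG). The CG residuals are tail sums of $T$ orthogonal vectors, plus a fixed vector. The GD residuals behave similarly with only about $\log T$ vectors, one for each dyadic time scale. By the Rademacher–Menshov inequality, the coordinatewise maximum of the partial sums of $N$ orthogonal vectors exceeds their total norm by a factor of at most about $\pi^{-1}\ln N$. Thus a row can briefly have an unusually large residual, which we call a *spike*.

We show that spikes determine the coreset size. In a suitable sample, at most one row spikes in each short time window, and every other source of error is of lower order. Conversely, we construct instances in which every useful row has a spike, so that none can receive much weight.

### 1.1 Our Contributions

Write $D_T=\ln\ln T$ for GD and $D_T=\ln T$ for CG. Assume $F(x_0)\le\rho\min F$, and put $\kappa=\rho R^2/\epsilon$, where $R$ is the radius of the stable family.

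- **Exact asymptotic size.** For fixed $\epsilon$ and $\rho$, preserving the loss on the convex hull of the iterates takes $(1+o(1))\frac{1-\epsilon}{2\pi^2\epsilon}(\ln\rho)D_T^2$ rows in the worst case. Preserving it at the iterates alone has the same asymptotic cost (Theorems 3.5(c) and 4.3(a)).
- **Uniform coresets for stable families.** For all parameters, $O(\kappa(D_T^2+\log^{5/2}\min\{2\kappa,T\}))$ rows preserve the loss throughout the stable family. For bounded $\rho$ and $R$, this improves the earlier $O(\epsilon^{-1}T\log T)$ size and upgrades a guarantee about minimizers to a uniform one. For GD, the construction uses $O(\sqrt{T\log(T\kappa/\delta)})$ passes with failure probability $\delta$ (Theorem 3.5).
- **Optimality in all four parameters.** For $\rho,R\ge2$, $\epsilon\le1/2$, and $D_T\ge C\log^{5/4}\kappa$, the optimal size is $\Theta(\kappa D_T^2)$ (Theorems 3.5(a) and 4.3(b)). The lower bounds hold for every choice of rows and positive weights.

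### 1.2 Other Related Work

**Coresets for subspaces and trajectories.** The closest work is Anonymous (2027), whose stable family and initialization assumption we adopt. Their sizes do not depend on $\rho$ or $R$. For sufficiently large $n$, their weak construction uses $O(\sqrt T+\log(1/\delta))$ expected passes, slightly fewer than ours. An $r$-dimensional residual space can be preserved with $O(r/\epsilon^2)$ rows (Batson et al., 2012); see Dai et al. (2026) for a survey. The Gram matrix of GD residuals is a positive semidefinite Hankel matrix, so the numerical-rank bounds of Beckermann & Townsend (2017) already point to sizes polylogarithmic in $T$. Our GD bound is exponentially smaller in $T$ than that. Huang et al. (2021) rebuild local coresets along a trajectory, and Inane et al. (2026) select data by matching gradients along one. Wu (2026) samples the times of an operator orbit, whereas we sample its coordinates.

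**Orthogonal series.** The Rademacher–Menshov inequality and the Hilbert-matrix examples showing its sharpness are classical (see Kashin & Saakyan, 1989). We obtain the constant $1/\pi$ from a known factorization of the summation matrix (Bennett, 1977; Fichtenberger et al., 2023). Our comparison of GD with dyadic spectral projections follows ideas of Stein (1961) and Gaposhkin (1977). Failure of pointwise convergence for $L^2$ contractions goes back to Burkholder (1962). Lemmas 3.2 and 4.2 adapt these ideas. The new steps convert them into matching bounds for weighted subsets without losing a constant factor.

**Sampling and discrepancy.** Our algorithm combines importance sampling (Langberg & Schulman, 2010) with discrepancy-based halving (Chazelle & Matoušek, 1996; Karnin & Liberty, 2019).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm. Absolute values, squares, and maxima of vectors are taken coordinatewise. The letters $C,c$ denote positive absolute constants. A weighted subset consists of $S\subseteq[n]$ and weights $w_i>0$. It defines $\langle u,v\rangle_S=\sum_{i\in S}w_iu(i)v(i)$, the seminorm $\|\cdot\|_S$, and the loss $F_S(x)=\frac12\|Ax-b\|_S^2$. Throughout, $T\ge16$, $\rho>1$, $R\ge1$, and $\epsilon,\delta\in(0,1)$.

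**Trajectories.** Put $r_t=Ax_t-b$ and $f_t=\|r_t\|^2$. For GD we assume $\eta\|A\|^2\le1$, so $r_t=P^tr_0$ with $P=I-\eta AA^\top$ and $0\preceq P\preceq I$. For CG, $x_t$ minimizes $F$ over $x_0+\mathcal V_t$, where $\mathcal V_t=\operatorname{span}\{(A^\top A)^jA^\top r_0:0\le j<t\}$. Its residual $r_t$ is the projection of $r_0$ onto $(A\mathcal V_t)^\perp$.

**Stable families.** Let $\Lambda_R=\{\lambda:\sum_t\lambda_t=1,\ \|\lambda\|_1\le R\}$ and $\mathcal X_{T,R}=\{\sum_{t=0}^T\lambda_tx_t:\lambda\in\Lambda_R\}$. The corresponding residuals are $r_\lambda=\sum_t\lambda_tr_t$. The case $R=1$ is the convex hull.

We assume $F(x_0)\le\rho\min F$. The case $r_0=0$ is trivial, so we rescale $b$ and $x_0$ to obtain

$$f_0=\rho,\qquad \|r_\lambda\|^2\ge1\quad(\lambda\in\Lambda_R).\tag{1}$$

**Definition 2.1 (Trajectory coreset).** A weighted subset is an *$\epsilon$-trajectory coreset of radius $R$* if $|F_S(x)-F(x)|\le\epsilon F(x)$ for all $x\in\mathcal X_{T,R}$. For each of GD and CG, $m^\star(T,R,\rho,\epsilon)$ is the least size that suffices for every instance above, with $n$ and $d$ arbitrary.

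As with Krylov coresets, the family is generated by the full data. Minimizing $F_S$ over it gives loss within a factor $(1+\epsilon)/(1-\epsilon)$ of its best member.

We use two published results.

**Fact 2.2 (Gram–Schmidt walk; Bansal et al., 2018).** Given vectors $v_q$ of norm at most one, one can sample signs $\varsigma_q$ in polynomial time such that $\mathbb E\exp\langle z,\sum_q\varsigma_qv_q\rangle\le\exp(20\|z\|^2)$ for every $z$.

**Fact 2.3 (Sachdeva & Vishnoi, 2014).** For positive integers $t,g$, some polynomial of degree at most $g$ approximates $x^t$ on $[-1,1]$ with error at most $2e^{-g^2/(2t)}$.

## 3 Trajectory Coresets

The construction uses two properties of the residuals. Both bound their movement by the decrease in loss.

**Definition 3.1.** For $L\ge1$, a sequence $r_0,\dots,r_T$ is *$L$-regular* if, for all $s\le t$,

$$\|r_s-r_t\|^2\le f_s-f_t,\qquad \Big\|\max_{s\le\tau\le t}|r_\tau-r_s|\Big\|^2\le L^2(f_s-f_t).\tag{2}$$

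**Lemma 3.2.** *Every sequence $r_t=P^tr_0$ with $0\preceq P\preceq I$ is $(\pi^{-1}\ln\ln T+5)$-regular. Every CG residual sequence is $(\pi^{-1}\ln T+5)$-regular.*

Fix an $L$-regular sequence with $f_0=\rho$, a target size $m\ge2$, and $\xi\in(0,1/2]$. A parameter $\beta\in\{0,1\}$ selects the normalization. We use $\beta=0$ for general $R$. We use $\beta=1$ for the sharp constant, and then require $f_T\ge1$. Set

$$M=m2^{\lceil\log_2m\rceil},\qquad k=\lceil16M^4L^4\rho^2\rceil,\qquad \Sigma=\begin{cases}\rho L^2,&\beta=0,\\ L^2\ln\rho,&\beta=1.\end{cases}$$

**Loss windows.** Divide $[0,\rho]$ into $k$ equal intervals and group the times by the interval containing $f_t$. Since $f_t$ is nonincreasing, the nonempty groups are consecutive windows $I_0,\dots,I_{J-1}$, with $J\le\min\{k,T+1\}$. Let $s_j$ be the first time in $I_j$. Define its anchor and envelope by

$$u_j=r_{s_j},\qquad E_j=f_{s_j}^{-\beta/2}\max_{t\in I_j}|r_t-u_j|.$$

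By (2), using $1-x\le\ln(1/x)$ when $\beta=1$,

$$\|E_j\|^2\le L^2\rho/k,\qquad \sum_j\|E_j\|^2\le\Sigma.\tag{3}$$

**Anchor representation.** Let $\ell=\lceil\log_2J\rceil+1$. For $j\ge1$, obtain $j^-$ by setting the last nonzero binary digit of $j$ to zero. Let $G$ have columns $u_0$ and $u_j-u_{j^-}$ for $1\le j<J$. Then $u_j=G\chi_j$, where $\chi_j$ is a zero-one vector with at most $\ell$ ones. For each position of the changed digit, the intervals $(j^-,j]$ are disjoint. Hence (2) gives $\|G\|_F^2\le\ell\rho$. Write $G_i$ for row $i$ of $G$.

**Algorithm 1: Trajectory coreset**

**Input:** The residual sequence and $L,\rho,m,\xi,\beta$.
**Output:** A weighted subset of at most $m$ rows.

1. Form the probability vector $\mu$ proportional to
$$(1-\xi)\frac{\sum_jE_j(i)^2}{\Sigma}+\xi\frac{\|G_i\|^2}{\ell\rho}.$$
2. Draw $i_1,\dots,i_M$ independently from $\mu$. For $z\in\mathbb R^n$, write $\tilde z(q)=z(i_q)/\sqrt{\mu_{i_q}}$. Put $Y_q=G_{i_q}^\top G_{i_q}/\mu_{i_q}$ and $K=\ell\rho/\xi$.
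3. While more than $m$ draws remain, pair them. Apply Fact 2.2 to the differences $(Y_q-Y_{q'})/(2K)$ in the Frobenius inner product. Keep $q$ if its pair has sign $+1$, and keep $q'$ otherwise.
4. Give each surviving draw weight $1/(m\mu_{i_q})$, merging repeated rows.
5. Let $q(j)$ maximize $\tilde E_j(q)$ over $q\in[M]$. Return the subset if, for all $j,j'$,
$$\sum_{q\ne q(j)}\tilde E_j(q)\le1,\qquad |\langle u_j,u_{j'}\rangle_S-\langle u_j,u_{j'}\rangle|\le\frac{C\rho\ell^{5/2}}{\xi m}.\tag{4}$$
Otherwise go to step 2.

The first test allows one spike per window. The second preserves the inner products of the anchors.

**Lemma 3.3.** *Each trial satisfies (4) with probability at least $1/2$.*

**Lemma 3.4.** *Let $\mathcal E=C\rho^{1+\beta}R^2(\ell^{5/2}+\ell L)/(\xi m)$. For all $\lambda\in\Lambda_R$, the output satisfies*

$$-\mathcal E\le\|r_\lambda\|_S^2-\|r_\lambda\|^2\le\mathcal E+\frac{\Sigma}{(1-\xi)m}\cdot\begin{cases}R^2,&\beta=0,\\ \|r_\lambda\|^2,&\beta=R=1.\end{cases}$$

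The term of order $L^2/m$ appears only on the upper side. Rescaling the weights therefore lets it use the entire interval $[1-\epsilon,1+\epsilon]$, which explains the factor $(1-\epsilon)/(2\epsilon)$ below. The proofs are in Appendix A.

**Theorem 3.5.** *Let $\kappa=\rho R^2/\epsilon$.*

*(a) For GD and CG, an $\epsilon$-trajectory coreset of radius $R$ and size*
$$O\big(\kappa\,(D_T^2+\log^{5/2}\min\{2\kappa,T\})\big)$$
*can be found with an expected number of arithmetic operations polynomial in $n,d,T,\kappa$.*

*(b) For GD, such a coreset can be found with probability at least $1-\delta$ while accessing $A$ only through $O(\sqrt{T\log(T\kappa/\delta)})$ products with $A$ and $A^\top$.*

*(c) For both methods, with $\epsilon,\rho$ fixed and $T\to\infty$,*
$$m^\star(T,1,\rho,\epsilon)\le(1+o(1))\,\frac{1-\epsilon}{2\epsilon}\cdot\frac{\ln\rho}{\pi^2}\,D_T^2.$$

## 4 Matching Lower Bounds

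We construct hard sequences with orthogonal increments and realize them as optimization trajectories.

**Orthogonal chains.** Let $v_1,\dots,v_d,r_\star$ be nonzero orthogonal vectors with $\|r_\star\|=1$ and $\sum_l\|v_l\|^2=\rho-1$. Their *chain* of length $d$ is

$$y_s=r_\star+\sum_{l>s}v_l,\qquad 0\le s\le d.$$

Let $N=T$ for CG. For GD, let $N$ be the largest integer with $N^{4N}\le T$. In both cases $\ln N=(1+o(1))D_T$.

**Lemma 4.1.** *Suppose $N\ge4$. For every chain of length at most $N$, there is an instance with $F(x_0)=\rho\min F$ on which each $\epsilon$-trajectory coreset of radius $R$ satisfies*

$$\big|\|y\|_S^2-\|y\|^2\big|\le\epsilon'\|y\|^2,\qquad \epsilon'=\epsilon+C\rho R^2/N,\tag{5}$$

*for all $y=\sum_s\lambda_sy_s$ with $\lambda\in\Lambda_R$. A subset that is accurate only at the iterates satisfies (5) for each $y=y_s$, with $R=1$.*

**Spike systems.** The next lemma supplies a spike at every coordinate in the support of a flat vector.

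**Lemma 4.2.** *For each integer $p\ge3$, there are $p'\le2p$ orthogonal vectors $z_1,\dots,z_{p'}\in\mathbb R^{2p+p'}$, each of squared norm $1/p'$, with the following properties. They are orthogonal to the unit vector $\phi$ that equals $(2p)^{-1/2}$ on the first $2p$ coordinates and zero elsewhere. For every coordinate $i$,*

$$\max_s\Big|\sum_{l\ge s}z_l(i)\Big|\ge h_p\,\phi(i),\qquad\text{where } h_p=(1+o(1))\pi^{-1}\ln p .$$

We place copies of this system on disjoint blocks of rows and traverse them in turn. A coreset might try to hide a spike through cancellation with other rows of the same block. To rule this out, we begin with a smaller system whose coordinates are entire blocks. It uses $o(1)$ of the loss and forces every block to carry $o(1)$ of the weighted optimal loss. The proofs are in Appendix B.

**Theorem 4.3.** *The following hold for GD and CG.*

*(a) With $\epsilon,\rho$ fixed and $T\to\infty$,*
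$$m^\star(T,1,\rho,\epsilon)\ge(1-o(1))\,\frac{1-\epsilon}{2\epsilon}\cdot\frac{\ln\rho}{\pi^2}\,D_T^2,$$
*even if accuracy is required only at $x_0,\dots,x_T$.*

*(b) If $\rho,R\ge2$, $\epsilon\le1/2$, and $D_T\ge C\log\kappa$, then $m^\star(T,R,\rho,\epsilon)\ge c\kappa D_T^2$.*

## 5 Conclusion

At fixed accuracy and initialization quality, preserving the least-squares loss takes order $T$ rows on a Krylov space, order $(\ln T)^2$ along CG, and order $(\ln\ln T)^2$ along GD. We determined the leading constant for both trajectories. The GD asymptotics require extremely large horizons, so Theorem 3.5(a) is the relevant bound for moderate $T$. The leading constant for $R>1$ and the necessity of the additive $\log^{5/2}$ term remain open.

## A Proofs of the Coreset Guarantees

### A.1 Regularity of the trajectories

*Proof of Lemma 3.2.* We first recall a proof of the Rademacher–Menshov inequality. For orthogonal vectors $v_1,\dots,v_N$, we need the form

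$$\Big\|\max_t\Big|\sum_{l\le t}v_l\Big|\Big\|\le\Big(1+\frac{1+\ln N}{\pi}\Big)\Big(\sum_l\|v_l\|^2\Big)^{1/2}.\tag{6}$$

Let $c_j=4^{-j}\binom{2j}{j}$ be the coefficients of $(1-x)^{-1/2}$, and put $\gamma=\sum_{j<N}c_j^2$. Wallis' bound $c_j^2\le1/(\pi j)$ for $j\ge1$ gives $\gamma\le1+(1+\ln N)/\pi$. With $z_s=\sum_{l\le s}c_{s-l}v_l$, we have $\sum_{l\le t}v_l=\sum_{s\le t}c_{t-s}z_s$. By Cauchy–Schwarz, the squared maximum is at most $\gamma\sum_sz_s^2$ coordinatewise. Orthogonality gives $\sum_s\|z_s\|^2\le\gamma\sum_l\|v_l\|^2$, proving (6).

The CG residuals are projections onto decreasing subspaces. Their increments are therefore orthogonal, and $\|r_s-r_t\|^2=f_s-f_t$. Inequality (6) proves the CG claim.

Now let $r_t=P^tr_0$. By shifting time, it suffices to treat a window $[0,\tau]$ with $1\le\tau\le T$. Put $v=r_0-r_\tau$. For $\sigma\in[0,1]$ we have $(1-\sigma^\tau)^2\le1-\sigma^{2\tau}$, so $\|v\|^2\le f_0-f_\tau$. Define

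$$Z(\sigma)=\sum_{s=0}^{\tau-1}\sigma^s,\qquad \psi_t(\sigma)=\frac1{Z(\sigma)}\sum_{s=0}^{t-1}\sigma^s.$$

Then $r_0-r_t=\psi_t(P)v$. For $1\le t\le\tau$,

$$\psi_t\le t/Z,\qquad 1-\psi_t\le\sigma^t\le Z/t.$$

For $0\le j\le\lfloor\log_2\tau\rfloor$, let $\Pi_j$ be the spectral projection of $P$ onto $\{\sigma:Z(\sigma)\le2^j\}$. The preceding bounds give

$$\sum_j\big(\psi_{2^j}-\mathbf 1\{Z\le2^j\}\big)^2\le\sum_j\min\{2^j/Z,\ Z/2^j\}^2\le8/3.$$

Consequently $\sum_j\|(\psi_{2^j}(P)-\Pi_j)v\|^2\le\frac83\|v\|^2$.

If $2^j\le t<2^{j+1}$ and $t\le\tau$, Cauchy–Schwarz gives the coordinatewise bound

$$|r_t-r_{2^j}|^2\le\sum_{s<\tau}s\,|r_{s+1}-r_s|^2.$$

The coordinates of the right side sum to at most $\|v\|^2$, because $r_s-r_{s+1}=P^sZ(P)^{-1}v$ and $\sum_{s<\tau}s\sigma^{2s}/Z^2\le\sum_{s<\tau}\sigma^s/Z=1$. Hence

$$\Big\|\max_{t\le\tau}|r_t-r_0|\Big\|\le\Big\|\max_j|\Pi_jv|\Big\|+\big(\sqrt{8/3}+1\big)\|v\|.$$

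The projections are nested, so the vectors $\Pi_jv$ are partial sums of at most $\log_2T+1\le2\ln T$ orthogonal vectors of total squared norm at most $\|v\|^2$. Apply (6) and use $2+(1+\ln2)/\pi+\sqrt{8/3}<5$. □

### A.2 Sampling and halving

The scores in step 1 sum to at most one. With $\Sigma'=\Sigma/(1-\xi)\le2\rho L^2$, every draw therefore satisfies

$$\sum_j\tilde E_j(q)^2\le\Sigma',\qquad \|Y_q\|_F\le K,\qquad |\tilde u_j(q)|\le\sqrt{\ell K}.\tag{7}$$

In particular, the inputs to Fact 2.2 have norm at most one. Also, $m^2\le M\le2m^2$.

*Proof of Lemma 3.3.* Let $V_j=\sum_{q\ne q(j)}\tilde E_j(q)^2$. Since $q(j)$ indexes a largest term, $\sum_{q'\ne q}\tilde E_j(q')^2\ge V_j$ for every $q$. It follows that

$$V_j^2\le\sum_{q\ne q'}\tilde E_j(q)^2\tilde E_j(q')^2.$$

By independence and (3),

$$\mathbb E\sum_jV_j^2\le M^2\sum_j\|E_j\|^4\le\frac{M^2L^4\rho^2}{k}\le\frac1{16M^2}.$$

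With probability at least $15/16$, every $V_j$ is at most $1/M$. Cauchy–Schwarz then gives the first condition in (4).

For the second condition, note that $\mathbb EY_q=G^\top G$. By (7),

$$\mathbb E\Big\|\frac1M\sum_qY_q-G^\top G\Big\|_F^2\le K^2/m^2.$$

This initial error thus has norm at most $4K/m$ with probability at least $15/16$. We test it, and each later error, against the matrices $\chi_j\chi_{j'}^\top$, whose Frobenius norms are at most $\ell$.

Halving from $2m'$ to $m'$ draws changes the average of the $Y_q$ by $(2m')^{-1}\sum_{\text{pairs}}\pm(Y_q-Y_{q'})$. Conditional on the past, Fact 2.2 makes its inner product with $\chi_j\chi_{j'}^\top$ subgaussian with variance proxy $40(\ell K/m')^2$. Over $m'=m,2m,\dots,M/2$, these proxies sum to at most $54(\ell K/m)^2$.

There are at most $4^\ell$ pairs $(j,j')$. By a union bound, with probability at least $15/16$, all accumulated halving errors are at most $C\ell^{3/2}K/m$. Adding the initial error and substituting $K=\ell\rho/\xi$ proves the second condition. The total failure probability is at most $3/16$. □

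*Proof of Lemma 3.4.* Define

$$\bar\lambda_j=\sum_{t\in I_j}\lambda_t,\qquad u=\sum_j\bar\lambda_ju_j,\qquad e=r_\lambda-u,\qquad \theta_j=f_{s_j}^{\beta/2}\sum_{t\in I_j}|\lambda_t|.$$

Then $|e|\le\sum_j\theta_jE_j$ and $\|\theta\|_1\le R\rho^{\beta/2}$. We bound the three terms in $\|r_\lambda\|_S^2=\|u\|_S^2+2\langle u,e\rangle_S+\|e\|_S^2$.

By (2), $\|e\|\le R\sqrt{\rho/k}$. Both $u$ and $r_\lambda$ have norm at most $R\sqrt\rho$. Together with (4), this yields

$$\big|\|u\|^2-\|r_\lambda\|^2\big|\le\frac{2R^2\rho}{\sqrt k},\qquad \big|\|u\|_S^2-\|u\|^2\big|\le\frac{CR^2\rho\ell^{5/2}}{\xi m}.\tag{8}$$

By (4) and (7), $\sum_q\tilde E_j(q)\le\sqrt{\Sigma'}+1$. Thus

$$|\langle u,e\rangle_S|\le\frac{R\sqrt{\ell K}\,\|\theta\|_1(\sqrt{\Sigma'}+1)}m\le\frac{3R^2\rho^{1+\beta/2}\ell L}{\sqrt\xi\,m}.$$

For the last term, split each $\tilde E_j$ into its entry at $q(j)$ and a remainder of norm at most one. The sets $\{j:q(j)=q\}$ are disjoint. Applying Cauchy–Schwarz within each set and using (7) gives

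$$\sqrt m\,\|e\|_S\le\Bigg(\sum_q\Big(\sum_{j:q(j)=q}\theta_j\tilde E_j(q)\Big)^2\Bigg)^{1/2}+\|\theta\|_1\le\sqrt{\Sigma'}\,\|\theta\|+\|\theta\|_1.$$

Combining these estimates with $\|e\|_S^2\ge0$, we obtain

$$-\mathcal E\le\|r_\lambda\|_S^2-\|r_\lambda\|^2\le\mathcal E+\Sigma'\|\theta\|^2/m.$$

If $\beta=0$, then $\|\theta\|\le R$, which proves that case.

If $\beta=R=1$, then $\lambda\ge0$. Expanding the first inequality of (2) gives $\langle r_s,r_t\rangle\ge f_t\ge0$ for $s\le t$. Therefore, by (8),

$$\|\theta\|^2=\sum_j\bar\lambda_j^2\|u_j\|^2\le\|u\|^2\le\|r_\lambda\|^2+2\rho/\sqrt k.$$

The last summand contributes $2\rho\Sigma'/(m\sqrt k)\le\rho/m$, which is absorbed into $\mathcal E$. □

### A.3 Size and construction cost

*Proof of Theorem 3.5.* Take $L=\pi^{-1}D_T+5$, as in Lemma 3.2.

(a) Use $\beta=0$ and $\xi=1/2$. Set $Q=L^2+\log^{5/2}\min\{2\kappa,T\}$ and $m=\lceil C_1\kappa Q\rceil$, where $C_1$ is a large constant. We have $\ell\le C\min\{\log(mL\rho),\log T\}$, and hence $\ell^{5/2}\le CQ\log^{5/2}C_1$. Lemma 3.4 gives

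$$\big|\|r_\lambda\|_S^2-\|r_\lambda\|^2\big|\le\frac{C\rho R^2(L^2+\ell^{5/2})}{m}\le\frac\epsilon2\tag{9}$$

when $C_1$ is large enough. By (1), this implies the relative guarantee. Only nonempty windows are stored, there are $O(m^2)$ draws, and the expected number of trials is at most two. This proves the cost bound.

(b) Keep this $m$, and set

$$\zeta=\frac1{40\kappa}\sqrt{\frac{\delta}{mT}},\qquad g=\Big\lceil\sqrt{2T\ln(4/\zeta)}\Big\rceil.$$

Let $\Pi$ project onto $\operatorname{span}\{r_0,Pr_0,\dots,P^gr_0\}$. A basis of this space and the compression $\widehat P=\Pi P\Pi$ require $O(g)$ products with $A$ and $A^\top$, which is the claimed number.

Put $\widehat r_t=\widehat P^{\,t}r_0$. We have $0\preceq\widehat P\preceq I$, and $\widehat P^{\,j}r_0=P^jr_0$ for $j\le g$. Applying Fact 2.3 to both matrices gives $\|\widehat r_t-r_t\|\le\zeta\sqrt\rho$ for $t\le T$. Run Algorithm 1 on $(\widehat r_t)$. This sequence is $L$-regular by Lemma 3.2, so it satisfies (9).

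For any fixed $z$, one trial has $\mathbb E\|z\|_S^2\le(M/m)\|z\|^2\le2m\|z\|^2$. Conditioning on acceptance at most doubles this bound. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^T\|\widehat r_t-r_t\|_S^2\le\frac{4mT\zeta^2\rho}{\delta}=\frac{\rho}{400\kappa^2}.$$

On this event, in both $\|\cdot\|$ and $\|\cdot\|_S$, the vector $\widehat r_\lambda-r_\lambda$ has size at most $R\sqrt\rho/(20\kappa)$, while $\widehat r_\lambda$ has size at most $2R\sqrt\rho$. Replacing $\widehat r_\lambda$ by $r_\lambda$ therefore changes each squared norm by at most $\epsilon/4$. Equations (9) and (1) finish the proof.

(c) Use $\beta=R=1$, a fixed $\xi$, and

$$m=\Big\lceil(1+\xi)\frac{1-\epsilon}{2\epsilon}\,\Sigma'\Big\rceil.$$

As $T\to\infty$, we have $m=\Theta(L^2)$ and $\ell=O(\log L)$, so $\mathcal E=o(1)$. By Lemma 3.4 and (1), uniformly over instances and $\lambda\in\Lambda_1$,

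$$1-o(1)\le\frac{\|r_\lambda\|_S^2}{\|r_\lambda\|^2}\le1+\frac{2\epsilon}{(1+\xi)(1-\epsilon)}+o(1).$$

For large $T$, the ratio of these endpoints is less than $(1+\epsilon)/(1-\epsilon)$. A common rescaling of the weights then gives an $\epsilon$-trajectory coreset. Letting $\xi\downarrow0$ proves the claim. □

## B Proofs of the Lower Bounds

### B.1 Chains and spike systems

*Proof of Lemma 4.1.* In both constructions, $x_0=0$, $b=-y_0$, and the columns of $A$ span the same space as $v_1,\dots,v_d$. Thus $F(x_0)=\rho/2$ and $\min F=1/2$.

For CG, put $z_0=0$ and $z_l=v_l/\|v_l\|^2$, and let column $l$ of $A$ be $z_l-z_{l-1}$. Then $A^\top r_0$ is the first standard basis vector, and $A^\top A$ is tridiagonal with nonzero entries next to the diagonal. For $t\le d$, the space $\mathcal V_t$ is therefore spanned by the first $t$ standard basis vectors. Hence $A\mathcal V_t=\operatorname{span}\{v_1,\dots,v_t\}$ and $r_t=y_t$, which proves (5).

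For GD, put $B=N^2$, $\sigma_l=\exp(-B^{1-2l})$, and $\eta=1$. Let column $l$ of $A$ be $\sqrt{1-\sigma_l}\,v_l/\|v_l\|$. Then $\|A\|\le1$ and

$$r_t=r_\star+\sum_l\sigma_l^tv_l.$$

Consider the times $t_s=B^{2s}\le T$ for $0\le s\le d$. We have $\sigma_l^{t_s}\le1/B$ for $l\le s$, and $\sigma_l^{t_s}\ge1-1/B$ for $l>s$. Since $v_l=y_{l-1}-y_l$, every seminorm $\|\cdot\|_*$ satisfies

$$\|r_{t_s}-y_s\|_*\le\frac1{N^2}\sum_l\|v_l\|_*\le\frac2N\max_{s'}\|y_{s'}\|_*.\tag{10}$$

Accuracy at the iterates gives $\|r_{t_s}\|_S\le\sqrt{2\rho}$. Since $N\ge4$, inequality (10) implies $\max_s\|y_s\|_S\le2\sqrt{2\rho}$. Thus $r_{t_s}-y_s$ has size $O(\sqrt\rho/N)$ in both $\|\cdot\|$ and $\|\cdot\|_S$, regardless of the individual weights.

Replacing $\sum_s\lambda_sr_{t_s}$ by $y=\sum_s\lambda_sy_s$ changes each squared norm by $O(\rho R^2/N)$. Since $\|y\|\ge1$, this proves (5). Taking $\lambda$ to be a standard basis vector uses only accuracy at the iterates. □

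*Proof of Lemma 4.2.* Put $p'=p+\lceil p/\ln p\rceil$ and define $W\in\mathbb R^{p\times p'}$ by

$$W_{il}=\frac1{\pi(l-i+1/2)}.$$

The numbers $1/(\pi(s+1/2))$, $s\in\mathbb Z$, are the Fourier coefficients of the function $\mathrm i e^{-\mathrm ix/2}$ on $(0,2\pi)$, which has modulus one. Thus $W$ is a submatrix of a unitary convolution operator, and $\|W\|\le1$.

Let $z_l$ be the columns of

$$\frac1{\sqrt{p'}}\begin{bmatrix}W/\sqrt2\\-W/\sqrt2\\(I-W^\top W)^{1/2}\end{bmatrix}.$$

Their Gram matrix is $I/p'$, and the opposite signs make them orthogonal to $\phi$. For $i\le p$, we have $\sum_{l\ge i}W_{il}\ge\pi^{-1}\ln(p'-p)$. Taking $s=i$ proves the spike bound at coordinates $i$ and $p+i$, with

$$h_p=\pi^{-1}\sqrt{p/p'}\,\ln(p'-p).$$

At the remaining coordinates $\phi$ vanishes. □

### B.2 Bounding the weight of a row

Both parts use $k$ copies $(\phi^j,z_l^j)$ of the spike system with parameter $p$, placed on disjoint coordinate blocks. We set $r_\star=k^{-1/2}\sum_{j=1}^k\phi^j$. The increments of the chain are listed in consecutive groups. A *tail* of a group is the sum of a final segment of its increments. Each tail is a difference of two members of the chain.

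*Proof of Theorem 4.3(a).* Set

$$p_0=\lceil\ln N\rceil,\qquad k=2p_0,\qquad p=\lfloor N/(3k)\rfloor,\qquad \xi=1/h_{p_0}.$$

Then $\xi\to0$ and $h_p=(1+o(1))D_T/\pi$. For large $T$, define

$$\rho_j=(\rho-\xi)^{1-j/k},\qquad \Delta_j=\rho_{j-1}-\rho_j\ge\frac{\rho_j\ln(\rho-\xi)}k.$$

Take one further spike system, with parameter $p_0$. Embed it isometrically by sending its first $k$ coordinate vectors to $\phi^1,\dots,\phi^k$ and the others to new coordinates. Its flat vector maps to $r_\star$. Denote the images of its other vectors by $z_l^0$.

List the group $(\sqrt\xi\,z_l^0)_l$ first, followed by the groups $(\sqrt{\Delta_j}\,z_l^j)_l$ for $j=1,\dots,k$. These vectors are orthogonal to each other and to $r_\star$. There are at most $k+2kp\le N$ of them, and their squared norms sum to $\rho-1$.

Realize this chain by Lemma 4.1, and let $S$ be accurate at the iterates. Every member of the chain satisfies (5) with $\epsilon'=\epsilon+o(1)<1$. By the triangle inequality, every tail $e$ satisfies

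$$\|e\|_S^2\le8\rho.\tag{11}$$

We first bound the weight of a block. For each $j$, some tail of the initial group restricts on block $j$ to $a\phi^j$, where $|a|\ge\sqrt\xi\,h_{p_0}k^{-1/2}$. Since the weights are positive, (11) gives

$$\|k^{-1/2}\phi^j\|_S^2\le8\rho\xi.\tag{12}$$

We next bound the weight of a row $i\in S$ in block $j$. By Lemma 4.2, group $j$ has a tail $e$ with

$$e(i)^2\ge k\Delta_jh_p^2\,r_\star(i)^2\ge\rho_j\ln(\rho-\xi)\,h_p^2\,r_\star(i)^2.\tag{13}$$

Let $y$ be the member of the chain immediately after group $j$. Then $\|y\|^2=\rho_j$, and $y+e$ is a member of the chain with squared norm at most $\rho_{j-1}$. The vector $e$ is supported on block $j$, where $y=k^{-1/2}\phi^j$. Equations (11) and (12) therefore give $|\langle y,e\rangle_S|\le8\rho\sqrt\xi$. Applying (5) to $y$ and $y+e$, we obtain

$$w_ie(i)^2\le\|e\|_S^2\le(1+\epsilon')\rho_{j-1}-(1-\epsilon')\rho_j+16\rho\sqrt\xi=(2\epsilon+o(1))\rho_j,$$

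uniformly in $i$ and $j$. Together with (13), this gives

$$w_ir_\star(i)^2\le\frac{2\epsilon+o(1)}{h_p^2\ln\rho}.$$

The same bound holds outside the blocks, where $r_\star$ vanishes. Finally, $r_\star$ is the last member of the chain, so $\sum_{i\in S}w_ir_\star(i)^2\ge1-\epsilon'$. Hence

$$|S|\ge(1-o(1))\,\frac{1-\epsilon}{2\epsilon}\,h_p^2\ln\rho,$$

as claimed. □

*Proof of Theorem 4.3(b).* Set $k=\lceil\kappa\rceil$, $p=\lfloor N/(2k)\rfloor$, and $\Delta=(\rho-1)/k$. Use the chain with groups $(\sqrt\Delta\,z_l^j)_l$ for $1\le j\le k$, and realize it by Lemma 4.1. For a sufficiently large constant in the hypothesis $D_T\ge C\log\kappa$, we have $p\ge\sqrt N$, $h_p\ge cD_T$, and $\epsilon'\le3\epsilon/2$.

Put $\alpha=(R-1)/2$. For every tail $e$, both $r_\star+\alpha e$ and $r_\star-\alpha e$ are combinations of the chain with coefficients in $\Lambda_R$. Moreover, $e\perp r_\star$ and $\alpha^2\|e\|^2\le\alpha^2\Delta\le\epsilon/4$. Averaging (5) over the two signs gives

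$$\|r_\star\|_S^2+\alpha^2\|e\|_S^2\le(1+\epsilon')(1+\epsilon/4).$$

Since $\|r_\star\|_S^2\ge1-\epsilon'$, it follows that $\alpha^2\|e\|_S^2\le4\epsilon$.

Every row $i$ has a tail with $e(i)^2\ge(\rho-1)h_p^2r_\star(i)^2$. Therefore

$$\frac14\le1-\epsilon'\le\sum_{i\in S}w_ir_\star(i)^2\le\frac{4\epsilon\,|S|}{\alpha^2(\rho-1)h_p^2}.$$

Using $\alpha\ge R/4$ and $\rho-1\ge\rho/2$, we conclude that $|S|\ge\kappa h_p^2/512\ge c\kappa D_T^2$. □
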